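# Approximately Matching Any Number of 3D Landmarks with Two CPAB Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

CPAB transformations are the time-one maps of continuous piecewise-affine velocity fields, and are usually made more expressive by refining the tessellation. We show that approximate landmark matching in 3D needs no refinement beyond a fixed level. Given a cube and a smaller concentric cube, there is one grid on which a two-dimensional space of velocity fields carries any finite set of points in the smaller cube arbitrarily close to any targets there. After one further subdivision, the transformations can be taken volume-preserving. The result is sharp in several ways: one parameter is not enough, the parameters must be unbounded, and neither exact matching nor $L^1$ approximation of whole maps is possible in general. It also fails in 2D, where $N$ landmarks need $\Theta(N)$ triangles in the worst case, even with unbounded velocities and a triangulation adapted to the data.

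## 1. Introduction

Freifeld, Hauberg, Batmanghelich and Fisher [8] build transformations by integrating Continuous Piecewise-Affine (CPA) velocity fields. A tessellation $\mathcal P$ of a box $\Omega$ gives a finite-dimensional linear space $\mathcal V_{\mathcal P}$ of such fields. Each $\mathbf v\in\mathcal V_{\mathcal P}$ gives a CPA-Based (CPAB) transformation $\exp(\mathbf v)$, the time-one map of its flow. Their expressiveness result, Theorem 1(vi) of [8], lets the cells shrink to zero. Their landmark-based warping, however, is computed on a finite tessellation. We ask how many landmarks such a tessellation can handle.

Tessellations below are face-to-face and consist of triangles or tetrahedra.

**Landmark matching.** Let $\mathbf x_1,\dots,\mathbf x_N$ be distinct sources and $\mathbf y_1,\dots,\mathbf y_N$ targets. A field $\mathbf v$ *matches them within* $\varepsilon$ if

$$\max_i|\exp(\mathbf v)(\mathbf x_i)-\mathbf y_i|\le\varepsilon .$$

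Counting parameters suggests that the dimension of $\mathcal V_{\mathcal P}$ must grow linearly with $N$. For approximate matching, this is right in 2D and wrong in 3D.

**Two parameters in 3D.** Let $\Omega=[-1,1]^3$ and $Q=[-a,a]^3$, where $0<a<1$. On a grid depending only on $a$, we construct two CPA fields $\mathbf v,\mathbf u$ that vanish on $\partial\Omega$. Every finite set of landmarks in $Q$ is matched, within every $\varepsilon>0$, by some field $t(\mathbf v+s\mathbf u)$ (Theorem 1). The sources need not be in general position.

The flow sends the landmarks around a closed circuit whose return map is the baker's map. The parameter $s$ changes their itineraries but not the return map. For almost every $s$, there is then a time $t$ at which they are all near their targets.

**Limits of the result.** One parameter is not enough, the velocities must grow with $N$, and no fixed tessellation approximates all smooth stationary flows in $L^1$ (Theorem 2).

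**Linearly many cells in 2D.** In the plane, $O(N)$ triangles suffice for exact matching when the $2N$ points are distinct. For some landmarks, fewer than $N/32$ triangles force an error above $1/(5N^2)$ (Theorem 3).

**Remark 1.** Theorem 1 concerns the representation and is not an inference method. We do not estimate the grid size, and we give no upper bound on $t$.

**Remark 2.** CPAB transformations are always bi-Lipschitz homeomorphisms, but differentiability needs an extra condition [1]. We make no claim about that condition for our fields.

## 2. Related Work

**Interpolation by stationary fields.** Álvarez-López et al. [2] interpolate finite data with stationary ReLU fields, which are CPA. For general data, their error bound tends to zero as the width grows. Closest to our work is that of Liu, Lü and Zuazua [11]. In dimension at least two, they prove exact interpolation for every linear class of complete, locally Lipschitz fields that approximates all smooth fields on bounded sets. Such a class is infinite-dimensional. Their bound on the ReLU width is $(CK\mathfrak a)^{CK}$, for $K$ distinct points of aspect ratio $\mathfrak a$. Theorem 1 gives up exactness, as it must, and replaces the dense class by a fixed plane of fields.

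**Piecewise-affine maps.** Souvaine and Wenger [14] show that matching $N$ planar landmarks by a piecewise-affine homeomorphism takes $\Theta(N^2)$ triangles in the worst case. By Theorem 3, making the velocity piecewise affine, rather than the map, saves a factor of $N$.

**Few parameters.** Five fixed fields interpolate any finite data if their coefficients may depend on time [5]. Our coefficients are constant. The idea of storing data in the digits of a real parameter is known from scalar regression [13], and fixed-size networks with special activations approximate all continuous functions [16]. In our setting the machinery must share one three-dimensional domain with the data, with no encoder, decoder or clock.

**Baker's maps and mixing.** Realizing shift dynamics by a 3D flow goes back at least to Moore [12]. Fluid versions of the baker's map appear in [4, 7]. Smooth mixing flows exist on closed 3-manifolds [10], and for such a flow *almost every* tuple of points has a dense orbit. What is new here is the treatment of *every* tuple, with the least possible number of parameters, by CPA fields on a fixed grid.

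**Standard tools.** We use Sinai's cohomology lemma [3], van der Corput's lemma [15] and the Erdős–Turán–Koksma inequality [6]. Our divergence correction is a lowest-order case of known properties of Worsey–Farin splits [9]. The planar lower bound uses the Jordan-curve argument of Poincaré–Bendixson theory.

## 3. The Proposed Construction

All proofs are in the supplemental material that follows the references. Enlarging $Q$, we assume that $a$ is rational.

### 3.1. Building Blocks

A *wall* is a plane on which one coordinate has a fixed rational value. A field is *admissible* if near each point it is of one of two types:

- **(a)** It is continuous, and is affine with zero divergence on each piece cut out by finitely many walls.
- **(b)** It is constant on each side of one wall, with the same nonzero normal component on both sides. We call this a *jump*.

Jumps are a convenience, and Lemma 5 removes them.

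A *port* is a rational point near which the field is constant, rational, nonzero and parallel to an axis. The plane through it normal to the field carries affine coordinates $(p,q)$, centered at the port, such that the field equals $\nabla p\times\nabla q$. Thus $dp\wedge dq$ is the flux, and transit maps between ports preserve it.

A *device* is an admissible field near a compact arc or tripod of trajectories, its *core*, whose ends are ports. Devices whose cores meet only at matching ports can be glued, after shrinking their neighborhoods.

**Lemma 1 (shears).** *Let $E=\operatorname{span}\{1,y,y^2,(1+y)^{3/2}\}$. On some slab $0\le z\le L$ there are fields $\mathbf w_f$ of type (a), depending affinely on $f\in E$, with third component $1$. For $|y|<1/2$ they equal $\mathbf e_3$ near both faces, and their transit map is $(x,y)\mapsto(x+f(y),y)$.*

Exchanging $x$ and $y$ gives the other shear. If $f(0)=0$, we can shrink this field by a small rational factor $r$ and splice it into any straight stretch of uniform flow. It then applies the shear by $rf(\cdot/r)$ and does not alter the transit time. The device tolerates small changes of $f$. In particular, small constant functions give a *jog*: a translation by any sufficiently small real vector.

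**Lemma 2 (pipes).** *Join an outlet to an inlet by a simple axis-parallel path with rational vertices and at least one corner, leaving and arriving in the direction of the flow. In any neighborhood of the path there is a device whose transit map is the identity in port coordinates and whose transit time is affine. Using jogs, one can add any small vector to the map and any small constant to the time.*

**Lemma 3 (junctions).** *Any ball contains each of the following devices:*

- *a splitter, which sends the parts $p>0$ and $p<0$ of its inlet to two different outlets;*
- *a merger, which sends the part $q>0$ of one inlet and the part $q<0$ of another to a common outlet.*

*Near the origin, all transit maps are the identity. The transit times are $-c_1\log|p|$ and $-c_2\log|q|$, respectively, plus functions that are Lipschitz on each side.*

### 3.2. A Closed Circuit

**The chamber.** Fix rationals $a<a'<b<c<1$ and let $\mathcal C=[-c,c]^3$. Choose a CPA function $h$, with rational knots and support in $(-b,b)$, such that $h=1$ on $[-a,a]$, $h\ge0$ on $[a,b]$ and $\int h=0$. Put $a_*=a+\int_a^bh$, so that $a_*>a$. For a small rational $\kappa>0$, the field in $\mathcal C$ is

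$$\big(\kappa\,1_{|z|>b}+s\kappa^2h(z),\ \ 1_{|x|>b},\ \ \kappa^2\big).\tag{1}$$

Attach two short stretches with velocity $\mathbf e_2$ to the outside of $\mathcal C$. One enters at $-(b,c,b)$ and has coordinates $(p,q)=(z+b,x+b)$. The other leaves at $(b,c,b)$ and has coordinates $(z-b,x-b)$. Their far ends are the inlet and the outlet of the chamber.

Let $F(q)=(1+q)^{3/2}-1-\frac32q$. Let $G_s$ be the composition of the following two shears, in this order:

$$q\mapsto q+rs\big(1+(p/r)^2\big),\qquad p\mapsto p+rF(q/r).\tag{2}$$

Here $r$ is fixed, and small enough for the shears to fit on the stretches. On the incoming stretch, splice in $G_s^{-1}$ and then a jog. On the outgoing one, splice in a jog and then $G_s$. Both jogs translate by $-\mathbf o$, where $\mathbf o=\kappa(b+\kappa c,c)$. The whole field is affine in $s$. Finally, put

$$\Lambda(x,y)=-\kappa(x+\kappa y,\,y),\qquad\delta=\kappa a',\qquad\Sigma=(-\delta,\delta)^2 .$$

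**Lemma 4.** *Let $\kappa$ be small, and then $|s|$ small. A trajectory entering the chamber at $\zeta\in\overline\Sigma$ leaves it at $\zeta$, after a time that depends on neither $\zeta$ nor $s$. The field is admissible near these trajectories. The trajectory of $(x,y,z)\in Q$ leaves at the point*

$$G_s\Lambda\big(x+s(a_*-z),\,y\big)\in\Sigma.\tag{3}$$

**Closing the circuit.** Place a splitter and a merger in the interior of $\Omega$, away from each other and from the chamber. Add four disjoint pipes: one from the chamber to the splitter, two from the splitter to the merger, and one from the merger to the chamber. Their cores do not depend on $\kappa$, so we may choose $\kappa$ afterwards.

The first and last pipes have the identity as transit map. For the middle two, relabel the splitter's outlet coordinates as $(2p,q/2)$, which preserves the flux. By Lemma 2, for small $\kappa$ we obtain the maps

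$$(p,q)\mapsto\big(2p\mp\delta,\ (q\pm\delta)/2\big)\qquad\text{for }\pm p>0 .$$

The pipe for $p>0$ leads to the merger's inlet for $q>0$, and the other pipe leads to the other inlet.

View $\Sigma$ as a section at the chamber's outlet, and write $(p,q)=\delta(2\xi-1,2\eta-1)$. For $\xi\ne1/2$, the return map is the baker's map

$$B(\xi,\eta)=(\xi',\eta')=\big(2\xi-\lfloor2\xi\rfloor,\ (\eta+\lfloor2\xi\rfloor)/2\big).\tag{4}$$

The return time is

$$\tau=-c_1\log|2\xi-1|-c_2\log|2\eta'-1|+\tau_0(\xi,\eta)>0,\tag{5}$$

where $\tau_0$ is Lipschitz on each half of the square. Neither $B$ nor $\tau$ depends on $s$.

Let $\pi_1,\pi_2$ be the periods of the closed orbits with itineraries $01$ and $001$. Adding small delays $\lambda_0,\lambda_1$ to the two middle pipes changes these periods by $\lambda_0+\lambda_1$ and $2\lambda_0+\lambda_1$. We choose the delays so that $\pi_1/\pi_2$ is irrational.

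**From the circuit to a tessellation.** The *Worsey–Farin refinement* splits each tetrahedron into twelve, using its incenter and one point on each face. On an interior face, this point lies on the segment joining the two adjacent incenters.

**Lemma 5.** *There are an integer $m$ and a number $s_0>0$ with the following property. If $\mathcal P$ refines the partition of $\Omega$ into $m^3$ equal cubes, there are $\mathbf v,\mathbf u\in\mathcal V_{\mathcal P}$, vanishing on $\partial\Omega$, such that (3)–(5) hold for $\mathbf v+s\mathbf u$ whenever $0\le s\le s_0$. On the Worsey–Farin refinement of $\mathcal P$, both fields can be taken divergence-free.*

### 3.3. Timing the Landmarks

Let $\xi_i(s)$ be the $\xi$-coordinate of the point (3) for the source $\mathbf x_i$. Its binary digits form the itinerary of that landmark. The shears (2) were chosen to give the next lemma.

**Lemma 6.** *For distinct $\mathbf x_1,\dots,\mathbf x_N\in Q$, the functions $1,s,\xi_1,\dots,\xi_N$ are analytic and linearly independent on $[0,s_0]$.*

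It is not enough for each itinerary to visit its target, since the visits must be simultaneous. To keep track of time, call a left-infinite binary sequence a *past*. For a function $\rho$ of pasts, a past $\omega$ and a finite word $w$, let

$$S(\omega,w)=\sum_{j=1}^{|w|}\rho(\omega w_1\cdots w_j).$$

We call $\rho$ *Hölder* if, for some $\vartheta<1$, it varies by $O(\vartheta^k)$ among pasts that end in the same $k$ digits.

**Lemma 7.** *Let $\rho$ be Hölder, with mean $\mu>0$ under fair coin tosses. Suppose that its sums over one period of $\cdots0101$ and of $\cdots001001$ are positive and have irrational ratio. Let $\xi_1,\dots,\xi_N$ be as in Lemma 6. Then almost every $s\in[0,s_0]$ has the following property.*

*For all pasts $\omega_i$, words $W_i$, reals $\sigma_i$ and $\varepsilon>0$, there are arbitrarily large $t$, and prefixes $w_i$ of the binary expansions of $\xi_i(s)$, such that each $w_i$ ends in $W_i$ and*

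$$|S(\omega_i,w_i)-\sigma_i-t|<\varepsilon\qquad(1\le i\le N).$$

The return time (5) reduces to such a $\rho$, and this gives the main result.

**Theorem 1.** *For every $a\in(0,1)$ there is an integer $m$ with the following property. Let $\mathcal P$ refine the partition of $\Omega=[-1,1]^3$ into $m^3$ equal cubes. Then there are $\mathbf v,\mathbf u\in\mathcal V_{\mathcal P}$, vanishing on $\partial\Omega$, such that for every $N$, all distinct $\mathbf x_1,\dots,\mathbf x_N\in Q=[-a,a]^3$ and almost every $s\in[0,1]$, the closure of*

$$\big\{\big(\exp(t(\mathbf v+s\mathbf u))(\mathbf x_i)\big)_{i=1}^N:\ t>0\big\}$$

*contains $Q^N$. On the Worsey–Farin refinement of $\mathcal P$, the same holds with divergence-free fields, and hence with volume-preserving transformations.*

A countable union of null sets is null, so one value of $s$ serves countably many source tuples.

**Corollary 1.** *There is a single divergence-free CPA field on $\Omega$ whose positive multiples match, within any $\varepsilon>0$, any finite set of rational sources in $Q$ to any targets in $Q$.*

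## 4. Lower Bounds and the Planar Case

**Sharpness in 3D.** Three natural strengthenings of Theorem 1 are false.

**Theorem 2.** *Fix any tessellation of $\Omega=[-1,1]^3$. Let $U$ be a $d$-dimensional space of CPA fields on it that vanish on $\partial\Omega$.*

*(i) If $d=1$, then for some $\varepsilon>0$ there are two landmark pairs in $Q$ that no field in $U$ matches within $\varepsilon$.*

*(ii) Fix $N$ sources. If $3N>d$, the target tuples matched exactly by $U$ form a null set. If $N\ge d$, $\varepsilon\le a^2/4$, and every target tuple in $Q^N$ is matched within $\varepsilon$ by an $L$-Lipschitz field in $U$, then $L\ge\frac N{6d}\log\frac1\varepsilon$.*

*(iii) There is a smooth divergence-free field, supported in $Q$, whose time-one map $T$ satisfies $\inf_{\mathbf w\in U}\int_Q|\exp(\mathbf w)-T|>0$.*

By (iii), the unlimited refinement in Theorem 1(vi) of [8] is necessary for approximating whole maps, although it is unnecessary for landmarks in $Q$.

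**The plane.** Planar flows cannot repeatedly reorder their trajectories, and this restores the parameter count.

**Theorem 3.** *Let $\Omega=[-1,1]^2$.*

*(i) Take $N$ landmark pairs consisting of $2N$ distinct interior points. Some triangulation with $O(N)$ cells carries a CPA field that vanishes on $\partial\Omega$ and matches them exactly.*

*(ii) For every $N$ divisible by $4$, there are $N$ landmark pairs that no CPA field on any triangulation with fewer than $N/32$ cells matches within $1/(5N^2)$. The field may be arbitrarily large, and may be extended outside $\Omega$ in any Lipschitz way.*

A small perturbation of the targets in (ii) makes all $2N$ points distinct, so the order in (i) is optimal.

## 5. Conclusion

For approximate landmark matching inside a fixed smaller cube, two CPAB parameters are necessary and sufficient in 3D. In 2D, the worst-case number of cells is linear in the number of landmarks. A small residual on many 3D landmarks therefore does not validate a low-dimensional CPAB model unless the size of the velocities is also controlled, for instance by a prior. It remains open how coarse the grid can be, and whether one tessellation can serve landmarks arbitrarily close to $\partial\Omega$.

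# Supplemental Material

## A. The Circuit

**Proof of Lemma 1.** On a slab, consider the field

$$\big(\lambda(y-1)_++\nu j(z),\ Y'(z),\ 1\big).$$

Here $j$ and $Y'$ are CPA with rational knots, $j$ and $Y$ vanish near both faces, and $\int j=1$. The field is of type (a). A trajectory entering at $(x,y)$ leaves with the same $y$, and with $x$ increased by $\nu+\lambda I(y)$, where

$$I(y)=\int(y+Y(z)-1)_+\,dz .$$

Let $|y|<1/2$. We use two kinds of profile $Y$.

- Let $Y=2-(z-z_0)^2$ for $|z-z_0|\le5/4$, and $Y\le1/2$ elsewhere. Then $I(y)=\frac43(1+y)^{3/2}$.
- Let $Y$ cross the range $[1/2,3/2]$ once upward and once downward, with slopes $\pm1$. Then $I'(y)=\ell+2y$, where $\ell$ is the length of $\{Y>1\}$. So $I(y)=y^2+\ell y+\text{const}$.

Stack one slab of the first kind and two of the second kind with different $\ell$. The three functions $I$, together with $1$, form a basis of $E$. ∎

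**Proof of Lemma 2.** Give each segment a constant rational velocity along it, agreeing with the ports at the two ends. In suitable coordinates, a corner lies at the origin and turns from $\alpha\mathbf e_1$ to $\beta\mathbf e_2$, with $\alpha,\beta>0$. For a small rational $\epsilon$, switch to the velocity $(\alpha,\beta,0)$ at the wall $x=-\epsilon\alpha$, and to $\beta\mathbf e_2$ at the wall $y=\epsilon\beta$. Both switches are jumps, and the central trajectory rejoins the path.

The transit map and the transit time are now affine. The map fixes the origin and preserves flux, so it lies in $SL_2(\mathbb R)$. Its inverse is a product of elementary shears, which we splice into a straight segment.

A jog at the end adds a vector to the map. The time to pass the corner above is $\text{const}-y/\beta$, where $y$ is the offset on entry. So a jog before the corner, undone by a jog after it, adds a constant to the time and leaves the map unchanged. ∎

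**Proof of Lemma 3.** Let $\chi(x)=\max(-1,\min(x,1))$, $\Phi(x)=\int_0^x\chi$ and $H=\Phi(y)-\Phi(x)$. The field

$$(\chi(y),\chi(x),0)=\nabla H\times\nabla z$$

is of type (a) and conserves $H$ and $z$. In each plane $z=\text{const}$ it has a saddle. The separatrices arrive along $y=-x$ and leave along $y=x$. Outside $[-1,1]^2$ the field is constant near each separatrix, and one jump makes it axis-parallel. This gives ports, to which we transport $H$ and $z$ along trajectories.

Trajectories arriving from $(2,-2)$ leave toward $(2,2)$ if $H<0$, and toward $(-2,-2)$ if $H>0$. With $(p,q)=(H,z)$, this is a splitter. The branch toward $(2,2)$ receives the part $H<0$ from $(2,-2)$ and the part $H>0$ from $(-2,2)$. With $(p,q)=(-z,H)$, this is a merger.

The time spent over $[-1,1]^2$ is $2\operatorname{arccosh}\big((2|H|)^{-1/2}\big)$. This is $-\log|H|$ plus a function smooth in $|H|$ near $0$. The remaining time is Lipschitz on each side, since all crossings are transversal.

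Finally, shrink space by a rational factor $r$, multiply velocities by $r^{-2}$, and carry the port coordinates along. This preserves the port condition and multiplies all times by a constant. ∎

**Proof of Lemma 4.** First let $s=0$ and $|x|,|y|<b$. Under (1), the trajectory of $(x,y,0)$ rises to $z=b$. It then moves with velocity $(\kappa,0,\kappa^2)$ to $x=b$, and with velocity $(\kappa,1,\kappa^2)$ to $y=c$. For small $\kappa$ it stays in $\mathcal C$ until then. Each change of velocity, including the last one to $\mathbf e_2$, is a jump at a single wall. The trajectory leaves $\mathcal C$ at

$$(p,q)=\big(\kappa(b-x)+\kappa^2(c-y),\ \kappa(c-y)\big)=\mathbf o+\Lambda(x,y).$$

The field is even under $\mathbf x\mapsto-\mathbf x$, so the trajectory entered at $-\mathbf o+\Lambda(x,y)$. Its total time in $\mathcal C$ is $2b/\kappa^2+2b/\kappa+2c$.

For small $s$, the extra drift in $x$ is undone before $z=b$, because $\int h=0$. So the passage through $\mathcal C$ is still translation by $2\mathbf o$, and takes the same time. The jogs cancel this translation, and $G_s$ cancels $G_s^{-1}$. A point $(x,y,z)\in Q$ reaches $z=b$ above $(x+s(a_*-z),y)$, which gives the formula in (3).

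It remains to check the domains. We have $\Lambda=-\kappa(\mathrm{id}+O(\kappa))$ and $G_0(\zeta)=\zeta+O(|\zeta|^2)$. Since $a<a'<b$, for small $\kappa$ this gives

$$G_0\Lambda([-a,a]^2)\subset\Sigma,\qquad\Lambda^{-1}G_0^{-1}(\overline\Sigma)\subset(-b,b)^2 .$$

By compactness, the required inclusions persist for small $|s|$. ∎

**Proof of Lemma 5.** *Removing jumps.* Near the trajectories through $\Sigma$, replace each jump by linear interpolation across a thin slab centered on its wall and bounded by walls. The normal velocity is unchanged, and so is the total tangential displacement across the slab. Hence trajectories and their timing are unchanged outside the slabs. The part of the field that depends on $s$ vanishes near the jumps.

Let $\Gamma$ be the closure of the union of the resulting trajectories through $\Sigma$, for $s=0$. It consists of three solid tubes and two T-shaped solids. It has the homotopy type of a graph, so its complement is connected by Alexander duality. On an open neighborhood $W$ of $\Gamma$, away from $\partial\Omega$, the field is $\mathbf w_0+s\mathbf w_1$. Both terms are of type (a), with finitely many walls in all.

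*Passing to a grid.* The compact set $\Omega\setminus W$ lies in a compact connected subset $K$ of $\Omega\setminus\Gamma$. Choose $m$ so that all the walls are grid planes and no closed grid cube meets both $K$ and $\Gamma$. Let $\mathcal O$ be the set of cubes that meet $K$. It is connected through shared faces. Every other cube lies in $W$, and $\mathbf w_0,\mathbf w_1$ are affine on it.

Define $\mathbf v$ and $\mathbf u$ by interpolating $\mathbf w_0$ and $\mathbf w_1$ at the vertices in $W$, and $0$ at the other vertices. They agree with $\mathbf w_0,\mathbf w_1$ on all cubes outside $\mathcal O$, and these cubes cover a neighborhood of $\Gamma$. The trajectories through $\Sigma$ depend on $s$ only during their passage through the chamber, which takes a bounded time. So they stay in this neighborhood for $0\le s\le s_0$, if $s_0$ is small.

*Removing divergence.* The divergence of $\mathbf v$ is constant on each tetrahedron, vanishes outside $\mathcal O$, and has integral zero. Let $A,A'$ be adjacent tetrahedra in $\mathcal O$, with incenters $\mathbf z,\mathbf z'$. The segment $[\mathbf z,\mathbf z']$ crosses their common face at an interior point, since both incenters project into the interior of that face. Let $\psi$ be the hat function of this point in the refinement.

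The field $\psi\cdot(\mathbf z'-\mathbf z)$ has the same nonzero divergence on the three small tetrahedra of its support in $A$, because they share an edge parallel to $\mathbf z'-\mathbf z$. The same holds in $A'$.

Next let $\psi_A$ equal $1$ at $\mathbf z$, vanish on $\partial A$, and be affine on the four cones from $\mathbf z$ over the faces. The map $\mathbf c\mapsto\operatorname{div}(\psi_A\mathbf c)$ is injective on $\mathbb R^3$. It therefore gives every function of mean zero that is constant on each cone.

Combining these fields, we get a CPA field supported in $A\cup A'$, vanishing on its boundary, whose divergence is a nonzero constant on each of $A$ and $A'$. Subtract multiples of such fields along a spanning tree of the tetrahedra in $\mathcal O$, starting from the leaves. This removes all the divergence of $\mathbf v$ and changes nothing outside $\mathcal O$ or on $\partial\Omega$. Treat $\mathbf u$ in the same way. ∎

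## B. Timing

**Proof of Lemma 6.** Write $\Lambda(x+s(a_*-z),y)=r(\alpha+\beta s,\gamma)$. The triple $(\alpha,\beta,\gamma)$ determines the landmark. We have $\beta<0$, and $|\alpha|,|\gamma|<1/2$ since $\kappa$ is small. By (2), $\xi(s)$ is a polynomial plus a nonzero multiple of $P(s)^{3/2}$, where

$$P(s)=1+\gamma+(1+\alpha^2)s+2\alpha\beta s^2+\beta^2s^3 .$$

On $\mathbb R$ we have $P'\ge1-\alpha^2/3>0$. Hence $P>0$ for $s\ge0$, and $\xi$ is analytic. A multiple root of a real cubic is real, so $P$ has three distinct complex roots.

Suppose that two landmarks give proportional cubics, $\tilde P=\lambda P$. The top two coefficients give $\tilde\alpha^2=\lambda\alpha^2$, and the linear coefficient then gives $\lambda=1$. Since $\beta,\tilde\beta<0$, the triples are equal. So distinct landmarks have distinct sets of roots.

Now suppose that $\sum_i\lambda_iP_i^{3/2}$ is a polynomial. Analytic continuation around a root changes the sign of exactly those terms whose cubic vanishes there. Those terms therefore sum to zero by themselves. Applying this successively at the three roots of $P_i$ isolates the $i$th term, so $\lambda_i=0$. ∎

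**Proof of Lemma 7.** Summing the Hölder bound gives a constant $C$ such that, for every word $w$,

$$|S(\omega,w)-S(\omega',w)|\le C\vartheta^k\quad\text{if $\omega,\omega'$ end in the same $k$ digits.}\tag{6}$$

In particular, changing the past changes the sums along a fixed expansion by a convergent sequence, whose limit can be absorbed into $\sigma_i$. So we may assume that every $\omega_i$ is the all-zero past $\mathbf 0$, and we write $S(w)=S(\mathbf 0,w)$.

By countability, it suffices to treat fixed $W_i$, $\sigma_i$ and $\varepsilon$, and to obtain the tolerance $3\varepsilon$. Choose $k_0$ with $C\vartheta^{k_0}<\varepsilon$. Prepending digits, we may assume $|W_i|\ge k_0$. Put $K=\sup|\rho|$.

*Step 1: steering.* We claim that there are $M>0$ and an integer $L\ge1$ with the following property. For every $i$, every past $\omega$ and every $D\in[M,M+K]$, some word $w$ of length at most $L$ ends in $W_i$ and satisfies $|S(\omega,w)-D|<\varepsilon$.

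Let $\pi_1,\pi_2$ be the two periodic sums, and let $w_{jk}=(01)^j(001)^kW_i$. By (6), increasing $j$ by one adds $\pi_1+O(\vartheta^j)$ to $S(\omega,w_{jk})$, and similarly for $k$. So for a large fixed $j_0$ and all $j,k\ge j_0$,

$$\big|S(\omega,w_{jk})-S(\omega,w_{j_0j_0})-(j-j_0)\pi_1-(k-j_0)\pi_2\big|<\varepsilon/2 .$$

The term $S(\omega,w_{j_0j_0})$ is bounded uniformly in $\omega$. Since $\pi_1/\pi_2$ is irrational, the set $\mathbb N\pi_1+\mathbb N\pi_2$ comes within $\varepsilon/2$ of every sufficiently large number. The claim follows.

*Step 2: independent digits.* Put $R=\mu\ell/3$. Call an $N$-tuple of words of length $\ell$ *good* if, for every $\sigma'\in[0,R]^N$, there are $t\ge0$ and prefixes $w_i$ ending in $W_i$ such that

$$|S(w_i)-\sigma_i'-t|<2\varepsilon\quad\text{for all }i .$$

We claim that the proportion of good tuples tends to $1$ as $\ell\to\infty$.

Take $N$ independent sequences of fair digits, and fix $\sigma'$. Put $\Delta=M+(L+1)K$. For $1\le k\le R/\Delta$, let $n_{ik}$ be the first index at which the sum along sequence $i$ reaches $\sigma_i'+k\Delta-M-K$. It is almost surely finite, by the ergodic theorem. At this index, the remaining distance to $\sigma_i'+k\Delta$ lies in $[M,M+K]$. Moreover, $n_{i,k+1}\ge n_{ik}+L$.

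The blocks of $L$ digits that follow these stopping times are therefore independent and uniform. By Step 1, each $k$ gives a solution with $t=k\Delta$ and tolerance $\varepsilon$ with probability at least $2^{-NL}$, conditionally on the earlier digits. So the probability that every $k$ fails is at most

$$(1-2^{-NL})^{\lfloor R/\Delta\rfloor}.$$

Take a union bound over an $\varepsilon$-grid of at most $(1+R/\varepsilon)^N$ values of $\sigma'$. With probability tending to $1$, every $\sigma'$ then has a solution with tolerance $2\varepsilon$. All stopping levels are at most $2R=2\mu\ell/3$. By the ergodic theorem, with probability tending to $1$ all the prefixes used have length at most $\ell$. This proves the claim.

*Step 3: the actual digits.* Choose $s$ uniformly in $[0,s_0]$, and write $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$. For every unit vector $\mathbf e$, the function $\mathbf e\cdot\boldsymbol\xi$ is analytic and not affine. So at every point, one of its derivatives of order at least $2$ is nonzero.

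Van der Corput's lemma [15, Ch. VIII] states that $|\int e^{i\varphi}|\le C_j\lambda^{-1/j}$ on any interval where $|\varphi^{(j)}|\ge\lambda$, provided $j\ge2$. By compactness of $[0,s_0]$ and of the unit sphere, there is thus $\gamma>0$ with

$$\big|\mathbb E\,e^{2\pi i\,2^n\mathbf k\cdot\boldsymbol\xi}\big|=O(2^{-\gamma n})\quad\text{uniformly in }\mathbf k\in\mathbb Z^N\setminus\{0\}.$$

The Erdős–Turán–Koksma inequality [6] states that a probability measure $\nu$ on the $N$-torus differs from Lebesgue measure, on any box and for any integer $J\ge1$, by at most

$$C_N\Big(J^{-1}+\sum_{0<|\mathbf k|_\infty\le J}|\hat\nu(\mathbf k)|\Big).$$

Apply it to the law of $2^n\boldsymbol\xi\bmod1$ with $J=\lceil2^{\gamma n/(N+1)}\rceil$. The error is $O(2^{-\gamma n/(N+1)})$. Now put $\ell=\lfloor\gamma n/(2N(N+1))\rfloor$ and sum over the $2^{N\ell}$ dyadic boxes of side $2^{-\ell}$. The joint law of digits $n+1,\dots,n+\ell$ of $\xi_1,\dots,\xi_N$ is then within $o(1)$ of uniform in total variation. By Step 2, these digits form a good tuple with probability tending to $1$.

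Let $v_i$ be the word of the first $n$ digits of $\xi_i$. Preimages of null sets under a nonconstant analytic function are null. So the ergodic theorem and (6) give $S(v_i)=\mu n+o(n)$ almost surely.

By (6), there is a number $e_i$ with $|e_i|\le C$ such that

$$|S(v_iw)-S(v_i)-S(w)-e_i|<\varepsilon$$

for every prefix $w$ of the subsequent digits with $|w|\ge k_0$. Indeed, take $e_i$ to make the left side zero when $|w|=k_0$. Put

$$\sigma_i'=\sigma_i-S(v_i)-e_i+\mu n+R/2 .$$

Since $R$ grows linearly with $n$, we have $\sigma'\in[0,R]^N$ with probability tending to $1$. A good tuple serves every such $\sigma'$, so it does not matter that $\sigma'$ depends on $s$. We obtain prefixes $v_iw_i$, ending in $W_i$, with

$$|S(v_iw_i)-\sigma_i-(t+\mu n+R/2)|<3\varepsilon .$$

This happens with probability tending to $1$. Hence, for almost every $s$, it happens for infinitely many $n$. ∎

**Proof of Theorem 1.** Take $\mathbf v,\mathbf u$ from Lemma 5. We first remove the singularities of (5). Put

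$$g(\xi,\eta)=c_2\log\sin\pi\eta-c_1\log\sin\pi\xi .$$

The double-angle formula gives

$$g\circ B-g=-c_1\log|2\cos\pi\xi|-c_2\log|2\cos\pi\eta'| .$$

So $\tau-(g\circ B-g)$ is Lipschitz on each half of the square.

Code a point by the digits $\xi=0.d_1d_2\ldots$ and $\eta=0.d_0d_{-1}\ldots$. Then $B$ is the shift, and $\tau-(g\circ B-g)$ is a Hölder function of the two-sided sequence. Sinai's lemma [3, Lemma 1.6], applied with time reversed, says that such a function differs from a Hölder function $\rho$ of the past by $g_1\circ B-g_1$, with $g_1$ continuous. Consequently, the $n$th return of a point $\zeta$ with past $\omega$ takes place at time

$$S(\omega,d_1\cdots d_n)+\hat g(B^n\zeta)-\hat g(\zeta).\tag{7}$$

Here $\hat g$ is a function of the digit sequence, continuous at every sequence that codes a point of the open square. Since $g$ is integrable, $\rho$ has mean $\int\tau>0$. Its two periodic sums are the periods $\pi_1,\pi_2$. So Lemma 7 applies.

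Fix $s$ for which the conclusion of that lemma holds and no $\xi_i(s)$ is dyadic. Almost every $s$ qualifies, and the landmarks then return to $\Sigma$ forever.

Let $\mathbf y_1,\dots,\mathbf y_N\in Q$. By (3), $\mathbf y_i$ reaches a point $\zeta_i^*\in\Sigma$ after some time $t_i^*$. By continuity of the flow, it suffices to find $t>0$ such that each landmark $i$ is on $\Sigma$, arbitrarily near $\zeta_i^*$, at a time arbitrarily near $t+t_i^*$.

Let $W_i$ consist of the digits of $\zeta_i^*$ with indices $-k+1,\dots,k$. Suppose that a prefix $w_i$ of $\xi_i(s)$, of length $n+k$, ends in $W_i$. Then the $n$th return of landmark $i$ is within $2^{-k}$ of $\zeta_i^*$ in both coordinates. By (6) and (7), it occurs at time $S(\omega_i,w_i)+b_i$, up to an error that tends to $0$ as $k\to\infty$, uniformly in $n$. Here $\omega_i$ is the past of the landmark's first point on $\Sigma$, and the constant $b_i$ may depend on $k$ but not on $n$.

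Fix a large $k$ and apply Lemma 7 with $\sigma_i=t_i^*-b_i$. This gives the required $t$. Replacing $\mathbf u$ by $s_0\mathbf u$ makes the range of $s$ equal to $[0,1]$. ∎

## C. Lower Bounds and the Planar Case

**Proof of Theorem 2.** (i) Let $\mathbf w$ span $U$, and let $\mathbf x$ be an interior point of $Q$. If $\mathbf w(\mathbf x)=0$, then $\mathbf x$ never moves. Otherwise, $\mathbf x$ and $\exp(h\mathbf w)(\mathbf x)$ are distinct points of $Q$ for small $h>0$. Their images under every $\exp(t\mathbf w)$ are at most $h\sup|\mathbf w|$ apart, so they cannot approach two distant targets.

(ii) The Lipschitz constant is a norm on $U$. It dominates the supremum norm, because the fields vanish on $\partial\Omega$. The ball of radius $L$ has an $\varepsilon e^{-L}$-net with at most $(1+2Le^L/\varepsilon)^d$ elements. By Grönwall's inequality, replacing a field by a nearest net element moves each endpoint by at most $\varepsilon$. So the fraction of $Q^N$ matched within $\varepsilon$ is at most

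$$(1+2Le^L/\varepsilon)^d\,(2\varepsilon/a)^{3N}.$$

The same volume estimate holds for targets outside $Q$. If $3N>d$, letting $\varepsilon\to0$ for each integer $L$ proves the first assertion.

For the second, use $1+2Le^L\le e^{3L}$ and $2\varepsilon/a\le\sqrt\varepsilon$. A fraction equal to $1$ then requires

$$3L\ge\Big(\frac{3N}{2d}-1\Big)\log\frac1\varepsilon\ge\frac N{2d}\log\frac1\varepsilon .$$

(iii) We use the classical obstruction that a time-one map commutes with its flow. In each cell whose interior meets that of $Q$, choose four disjoint closed balls that lie in both interiors and have affinely independent centers. In each ball, let $T$ rotate the concentric spheres about the vertical axis. Take the angle smooth, in $(0,2\pi)$ inside the ball, and vanishing to infinite order on its boundary. Let $T$ be the identity elsewhere. It is the time-one map of a smooth divergence-free field.

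Suppose that $T_k=\exp(\mathbf w_k)\to T$ in $L^1(Q)$. Divide each $\mathbf w_k$ by its supremum norm on $Q$. Along a subsequence, these fields converge on $Q$ to a nonzero CPA field $\mathbf w$, with bounded Lipschitz constants, and $T_k\to T$ almost everywhere on $Q$.

Let $Q'$ be a cube in the interior of $Q$ that contains the balls in its interior. For small $|t|$, the flows $\psi^k_t$ of the normalized fields are uniformly bi-Lipschitz near $Q'$, and converge there uniformly to the flow $\psi_t$ of $\mathbf w$. Passing to the limit in measure in $T_k\circ\psi_t^k=\psi_t^k\circ T_k$ gives $T\circ\psi_t=\psi_t\circ T$ on $Q'$.

Thus $\psi_t$ preserves the closure of the set of points moved by $T$. For small $|t|$ it therefore maps each ball onto itself. It is affine on the ball, so it fixes the center. Hence $\mathbf w$ vanishes at four affinely independent points of each cell considered. Then $\mathbf w=0$ on $Q$, a contradiction. ∎

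**Proof of Theorem 3(i).** Rotate the coordinates slightly, so that the $2N$ points have distinct abscissae. We can arrange that they lie in $(-a,a)^2$, and that a larger square $\Omega'=[-b,b]^2$ lies in the interior of $\Omega$. Choose distinct, very small numbers $c_1,\dots,c_N$.

Let $F$ be a $C^1$ piecewise-quadratic function with $O(N)$ knots, chosen as follows:

- Near the abscissa of each point $(x,y)$ of pair $i$, it is the constant $y-c_i$.
- It is monotone between consecutive constant stretches.
- Beyond the two outermost stretches, it falls by $K$ times the squared distance to them.

Let $G(y)=y+K(-a-y)_+^2$. The field $(G'(y),F'(x))$ is CPA on $O(N)$ rectangles and conserves $G(y)-F(x)$.

On and between the constant stretches we have $|F+c_i|<a$, whereas $\min G<-a$. So for large $K$, the level set $G(y)-F(x)=c_i$ is a simple closed curve inside $\Omega'$. It contains no zero of the field, because $G'=0$ on it only where $F'\ne0$. It is therefore a periodic orbit through $\mathbf x_i$ and $\mathbf y_i$. Multiply the field by a constant so that each travel time from $\mathbf x_i$ to $\mathbf y_i$ is below $1$.

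The field is constant near $\mathbf x_i$. Take a tiny triangle around $\mathbf x_i$ in this region, avoiding $\mathbf y_i$ and the other $N-1$ orbits. Split it at $\mathbf x_i$, and multiply the velocity at that vertex by $\lambda_i\in(0,1]$. The orbits are unchanged. The $i$th travel time is continuous in $\lambda_i$ and diverges logarithmically as $\lambda_i\to0$. So it equals $1$ for some $\lambda_i$.

Finally, triangulate the subdivision and the region $\Omega\setminus\Omega'$, adding only the corners of $\Omega$ as vertices, with zero velocity. There are $O(N)$ vertices, and hence $O(N)$ triangles. ∎

**Proof of Theorem 3(ii).** *The landmarks.* Put $k=N/4$, and take $k$ equally spaced centers on the circle of radius $1/2$ about the origin. In a triangle formed by three centers, each side is at least $2/k$, and each altitude is the product of two sides. So the triangle has width at least $w=4/k^2$.

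Surround each center by a closed disc of radius $w/40$, and put $\rho=w/80$. At a center $\mathbf c$, use the four sources $\mathbf c\pm\rho\mathbf e_1$ and $\mathbf c\pm\rho\mathbf e_2$. The target of each source is its reflection in $\mathbf c$. Suppose that a field $\mathbf v$ on $N_c<k/8$ triangles matches them within $\rho/4=1/(5N^2)$.

*A disc of nearly uniform flow.* No line meets three discs, so at most $6N_c$ discs meet an edge. More than $2N_c$ remain, and so some cell contains three discs in its interior. On that cell, $\mathbf v(\mathbf x)=A\mathbf x+\mathbf b$. Let $V$ be the largest speed at the three centers.

For a unit vector $\mathbf e$, the function $\mathbf e\cdot\mathbf v$ varies by at most $2V$ over a triangle of width at least $w$. Hence $\|A\|\le2V/w$. If $V=0$, the landmarks in this cell do not move, which is impossible. Otherwise, on the disc whose center has speed $V$, the field differs from its central value by at most $V/20$. Choose coordinates centered there, with central velocity $(V,0)$. Trajectories in the disc move to the right with slope at most $1/19$ in absolute value. Let $I$ be the open vertical diameter.

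*Two opposite crossings.* One antipodal pair of sources has heights $\pm y_0$, with $y_0\ge\rho/\sqrt2$. These sources and their images lie within $5\rho/4$ of the center, at heights above $0.45\rho$ in absolute value. Each of the four points flows forward or backward to $I$ inside the disc, while its height changes by less than $0.07\rho$.

On either trajectory, the resulting arcs through times $0$ and $1$ have heights of opposite signs. They therefore occupy disjoint time intervals, in that order. So one trajectory meets $I$ below the center and later above it, and the other does the reverse.

A finite trajectory arc meets $I$ finitely often. We can thus find a height $y_*$ near $0$, consecutive crossings $a_1,a_2$ of the first trajectory, and consecutive crossings $b_1,b_2$ of the second, such that

$$a_1<y_*<a_2,\qquad b_1>y_*>b_2 .$$

*The contradiction.* The arc from $a_1$ to $a_2$, together with the segment $[a_1,a_2]\subset I$, is a Jordan curve $J$. It cuts a thin flow box around $I$ into two pieces, which lie in different components of the complement of $J$.

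One piece contains the part of $I$ above $a_2$, and the points just downstream of the part of $I$ above $a_1$. Call its component $D$. The other piece contains the part of $I$ below $a_1$, and the points just upstream of the part below $a_2$.

The immediate past of every point of $J$ lies on the arc or in the second piece. So no trajectory leaves $D$ in forward time. Since $b_1>a_1$, the second trajectory enters $D$ immediately after $b_1$. Thus $b_2\in D\cap I$, which forces $b_2>a_2>y_*$. This is a contradiction. ∎
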